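# Linear Decay Is Optimal Without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Defazio, Cutkosky, Mehta and Mishchenko showed how a learning rate schedule turns a regret bound into a last-iterate bound for convex objectives. For SGD, their reduction gives linear decay and the error $DG/\sqrt T$. We extend the reduction to non-convex objectives by letting the comparator move toward the learner. We assume only that the mean gradient *aims* at every lower sublevel set. This covers Lipschitz quasiconvex functions with normalized gradients, as well as objectives whose minimizers form an arbitrary closed set, where iterate averaging can fail completely.

On this class the unchanged linear decay schedule has error at most $2DG/\sqrt T$ for every $T$. No fixed schedule has a smaller leading constant, even in one dimension. The refined, problem-dependent schedules remain optimal in the same sense. On an intermediate non-convex class, which includes every convex function of the ordered eigenvalues of a matrix, the bound $DG/\sqrt T$ holds with no loss.

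## 1 Introduction

A run of stochastic gradient descent (SGD),
$$x_{t+1}=x_t-\eta_tg_t,$$
usually ends by returning $x_T$, and the quality of that point depends on the schedule $\eta_t$. Defazio et al. (2023, Theorem 1) give a general way to choose the schedule when $f$ is convex. Take any sequence $z_t$ and weights $w_t$, and set $x_1=z_1$ and $x_{t+1}=x_t+\frac{w_{t+1:T}}{w_{1:T}}(z_{t+1}-z_t)$. Then
$$\mathbb E[f(x_T)-f_*]\le \frac1{w_{1:T}}\,\mathbb E\sum_{t=1}^T w_t\langle g_t,z_t-x_*\rangle .\tag{1}$$
For SGD this yields linear decay with error $DG/\sqrt T$, which cannot be lowered on convex Lipschitz problems.

The room for improvement is therefore in the hypothesis. Convex bounds track non-convex training runs closely (Schaipp et al., 2025; Bu et al., 2026), but two facts obstruct a non-convex version of (1):

1. For continuously differentiable $f$, the validity of (1) for all sequences and weights is *equivalent* to convexity (Proposition 9).
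2. Linear decay is commonly explained as an imitation of iterate averaging, and averaging fails when the minimizers form a curved set (Proposition 8).

We get past both by replacing $x_*$ with a comparator that may move, provided that no move takes it farther from the learner in mean square. Online gradient descent pays nothing for such moves.

### Contributions

**Reduction.** Theorem 1 converts regret into a last-iterate bound for an arbitrary base sequence without convexity of $f$. It contains (1) as a special case.

**Sharp rates.** The linear decay and refined bounds of Defazio et al. hold unchanged on one non-convex class, and with an extra factor $2$ on a larger one (Theorem 3). No fixed schedule avoids this factor (Theorem 4). We also give a high-probability bound (Theorem 5).

**Normalized gradient descent.** Linear decay gives last-iterate error $3M(D^2/T)^{(1+\nu)/2}$ on Hölder-smooth quasiconvex functions (Corollary 7). This removes convexity from a theorem of Takezawa and Gorbunov (2026) and supplies a small explicit constant.

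### 1.1 Notation

The function $f:\mathbb R^d\to\mathbb R$ is continuous and has a minimizer $x_*$ with value $f_*$. The point $x_1=z_1$ is deterministic, and $\|x_1-x_*\|\le D$ in the Euclidean norm. The vectors $x_t,z_t$ are measurable with respect to the history $\mathcal F_t$, and $g_t$ is $\mathcal F_{t+1}$-measurable. All are square-integrable. We write $\bar g_t=\mathbb E[g_t\mid\mathcal F_t]$ and $\Delta_t=z_{t+1}-z_t$. Weights $w_t>0$ and step sizes $\eta_t\ge0$ are deterministic, and $w_{a:b}=\sum_{t=a}^bw_t$. Empty sums are zero.

## 2 Main Analytical Result

The following condition replaces the subgradient inequality.

**Definition.** A vector $v$ *aims* at $x$ if every $y$ with $f(y)<f(x)$ has a *witness* $y'$ satisfying
$$f(y')\le f(y),\qquad \|x-y'\|\le\|x-y\|,\qquad \langle v,x-y'\rangle\ge f(x)-f(y').\tag{2}$$
It *aims convexly* if the witness can be chosen so that, in addition,
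$$f\big(x+\theta(y'-x)\big)\le(1-\theta)f(x)+\theta f(y')\qquad\text{for all }\theta\in[0,1].\tag{3}$$

Aiming asks for the subgradient inequality at just one nearest point of each lower sublevel set. These sets need not be convex or connected. If $f(y)\ge f(x)$, then $y'=x$ satisfies (2) and (3), so in fact every $y$ has a witness. We say that *the oracle* aims (convexly) if $\bar g_t$ does so at $x_t$, almost surely for every $t$. Section 3 gives examples.

Let $\xi_1,\dots,\xi_T$ be independent uniform variables on $[0,1]$, independent of the run. They appear only in the analysis. A sequence $u_0=x_*,u_1,\dots,u_T$ is *approaching* if $u_t$ is determined by $\mathcal F_t$ and $\xi_1,\dots,\xi_t$, and
$$\mathbb E\big[\|z_t-u_t\|^2\mid\mathcal F_t,\xi_1,\dots,\xi_{t-1}\big]\le\|z_t-u_{t-1}\|^2.\tag{4}$$

We can now state the reduction. Proofs are deferred to the appendices.

**Theorem 1.** *Let $z_1,\dots,z_T$ be arbitrary. Put $b_T=0$ and $b_{T-1}=w_T$, and suppose that one of the following holds:*

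*(a) the oracle aims convexly, and $b_{t-1}=b_t+w_t$ for $1\le t<T$;*

*(b) the oracle aims, and $b_{t-1}=\sqrt{b_t(b_t+w_t)}$ for $1\le t<T$.*

*If $x_{t+1}=x_t+\frac{b_t}{b_0}\Delta_t$, then there is an approaching sequence with*
$$\mathbb E[f(x_T)-f_*]\le\frac1{b_0}\,\mathbb E\sum_{t=1}^Tw_t\langle g_t,z_t-u_t\rangle .$$
*In case (a), $\|z_t-u_t\|\le\|z_t-u_{t-1}\|$ almost surely. If moreover $f$ is convex and $\bar g_t\in\partial f(x_t)$, one may take $u_t=x_*$ for all $t$.*

In case (a) we have $b_t=w_{t+1:T}$, so the last sentence recovers (1). In case (b) with unit weights,
$$\tfrac12(n-\ln n)\le b_{T-n}\le\tfrac12(n+1)\qquad(1\le n\le T).\tag{5}$$
Up to lower-order terms, the schedule is again linear decay and the regret is counted twice.

Online gradient descent has the same regret bound against approaching comparators as against fixed ones. If $\Delta_t=-w_tg_t$, then
$$2w_t\langle g_t,z_t-u_t\rangle=\|z_t-u_t\|^2-\|z_{t+1}-u_t\|^2+w_t^2\|g_t\|^2.$$
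By (4), the distances telescope in expectation:
$$\mathbb E\sum_{t=1}^Tw_t\langle g_t,z_t-u_t\rangle\le\frac12\Big(D^2+\sum_{t=1}^Tw_t^2\,\mathbb E\|g_t\|^2\Big).\tag{6}$$
This gives the first part of the next result. The second part follows from Theorem 3 below, which removes the lower-order terms in (5) for SGD.

**Corollary 2.** *Suppose $\mathbb E\|g_t\|^2\le G^2$, and run SGD with $\eta_t=\frac{D}{G\sqrt T}\left(1-\frac tT\right)$. If the oracle aims convexly, then*
$$\mathbb E[f(x_T)-f_*]\le\frac{DG}{\sqrt T}.$$
*If the oracle aims and $f$ is $G$-Lipschitz, then*
$$\mathbb E[f(x_T)-f_*]\le\frac{2DG}{\sqrt T}.$$

The Lipschitz assumption is automatic when the oracle assumptions hold at every point, since (2) gives $f(x)-f(y)\le\|v\|\,\|x-y\|$.

### 2.1 Refined schedules without convexity

We next allow the size of the gradients to vary over the run.

**Theorem 3.** *Suppose $\mathbb E\|g_t\|^2\le G_t^2$, and run SGD with $\eta_t=w_tw_{t+1:T}/w_{1:T}$. Then*
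$$\mathbb E[f(x_T)-f_*]\le\frac{c}{2w_{1:T}}\Big(D^2+\sum_{t=1}^Tw_t^2G_t^2\Big)$$
*holds in each of these cases:*

*(a) $c=1$, if the oracle aims convexly;*

*(b) $c=2$, if the oracle aims, $f$ is $L$-Lipschitz, and $G_t\ge L$ for all $t$.*

*For $w_t=DG_t^{-2}\big/\sqrt{\sum_sG_s^{-2}}$, the right side equals $cD\big/\sqrt{\sum_tG_t^{-2}}$.*

These are the refined weights of Defazio et al. (2023, Theorem 3), and $c=1$ is their bound for convex $f$.

### 2.2 Optimality of the schedules

Fix $D,L>0$ and $G_1,\dots,G_T\ge L$. For a schedule $\eta=(\eta_1,\dots,\eta_{T-1})$, let $\mathcal E(\eta)$ be the supremum of $\mathbb E[f(x_T)-f_*]$ over all problems allowed in Theorem 3(b).

**Theorem 4.** *(i) Let $n=L^2\sum_{t=1}^TG_t^{-2}$. Every schedule satisfies*
$$\mathcal E(\eta)\ge\big(1-8n^{-1/4}\big)\frac{2D}{\sqrt{\sum_{t=1}^TG_t^{-2}}}.$$

*(ii) Let $G_t=L=G$ and $\eta_t=\frac{D}{G\sqrt T}\phi(t/T)$, where $\phi$ is continuous and non-increasing on $[0,1]$ and positive on $[0,1)$. Put $\Psi(s)=\int_s^1\phi$, and suppose that*
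$$C(\phi)=\frac1{2\Psi(0)}+\frac12\int_0^1\frac{\phi(s)^2}{\Psi(s)}\,ds$$
*is finite. Then $\sqrt T\,\mathcal E(\eta)\to C(\phi)DG$. Moreover $C(\phi)\ge2$, with equality exactly when $\phi(s)=1-s$.*

*Both lower bounds hold already for quasiconvex functions on $\mathbb R$.*

Thus the refined schedule is minimax optimal, including its leading constant, whenever the effective horizon $n$ tends to infinity. When $G_t=L$, we have $n=T$ and the refined schedule is linear decay.

### 2.3 Bounds with high probability

**Theorem 5.** *Suppose the oracle aims, $f$ is $G$-Lipschitz, and $\|g_t\|\le G$ almost surely. Run SGD with $\eta_t=\gamma(1-t/T)$, where $\gamma>0$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$f(x_T)-f_*\le\frac{3D^2}{\gamma T}+\gamma G^2\big(3+4\ln(1/\delta)\big).$$

Tuning $\gamma$ gives $O\big(DG\sqrt{(1+\ln(1/\delta))/T}\big)$ from a single run, without any function evaluations.

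## 3 Examples

### 3.1 Objectives with aiming gradients

Following Plastria (1985), call $v$ a *lower subgradient* at $x$ if $\langle v,x-y\rangle\ge f(x)-f(y)$ whenever $f(y)<f(x)$. Call a unit vector $v$ a *normal* at $x$ if $\langle v,x-y\rangle\ge0$ whenever $f(y)<f(x)$. A quasiconvex function has a normal at every point, and $\nabla f/\|\nabla f\|$ is one wherever it is defined.

**Proposition 6.** *The vector $v$ aims convexly in each of the following cases.*

1. *$f=h(\operatorname{dist}(\cdot,K))$, where $K$ is any nonempty closed set and $h$ is convex and non-decreasing. For $x\notin K$, take a nearest point $m\in K$, $r=\|x-m\|$, $s\in\partial h(r)$ and $v=s(x-m)/r$. For $x\in K$, take $v=0$.*
2. *$f(X)=h(\operatorname{eig}X)$ on symmetric matrices with the Frobenius norm, where $\operatorname{eig}X$ lists the eigenvalues in decreasing order and $h$ is any convex function, not necessarily symmetric. For $X=U\operatorname{diag}(\operatorname{eig}X)U^\top$ with $U$ orthogonal, take $v=U\operatorname{diag}(s)U^\top$ with $s\in\partial h(\operatorname{eig}X)$.*
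3. *$f$ is invariant under a compact group of orthogonal maps, $f$ is convex on the segment from $x$ to some nearest point of each orbit, and $v=\nabla f(x)$ exists.*

*Every lower subgradient aims. In particular:*

4. *If $f$ is $L$-Lipschitz and $v$ is a normal, then $Lv$ aims.*
5. *If $f=\psi\circ h$ with $h$ convex and $0<\mu\le\psi'\le1$, then $\psi'(h(x))\,s$ aims for the objective $\mu f$, for every $s\in\partial h(x)$.*

Items 1–3 and 5 concern ordinary unbiased gradients. For item 5, Corollary 2 gives the error $2DG/(\mu\sqrt T)$.

### 3.2 Normalized gradient descent

Normals do not change under strictly increasing transformations of $f$. We may therefore choose the transformation in the analysis.

**Corollary 7.** *Let $f$ be quasiconvex, and let $x_{t+1}=x_t-\frac D{\sqrt T}(1-\frac tT)v_t$, where $v_t$ is a normal at $x_t$ (or zero, if $x_t$ is a minimizer). If $\psi$ is strictly increasing and $\psi\circ f$ is $L$-Lipschitz, then*
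$$\psi(f(x_T))-\psi(f_*)\le\frac{2LD}{\sqrt T}.$$
*In particular, if $\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|^\nu$ for all $x,y$, with $\nu\in(0,1]$, then*
$$f(x_T)-f_*\le3M\big(D^2/T\big)^{(1+\nu)/2}.$$

The second bound uses $(f-f_*)^{1/(1+\nu)}$, which need not be convex even when $f$ is. The non-convex theory is thus useful on convex problems too.

## 4 Discussion

On convex Lipschitz problems, linear decay and averaging have the same worst-case guarantee. They separate already for the distance to a circle.

**Proposition 8.** *Let $f(x)=\big|\|x\|-1\big|$ on $\mathbb R^2$ and $x_1=(2,0)$. There is an oracle that aims convexly, with $\|g_t\|^2\le2$, such that for every fixed $c>0$, SGD with $\eta_t=c/\sqrt T$ satisfies*
$$\liminf_{T\to\infty}\ \mathbb E f\Big(\frac1T\sum_{t=1}^Tx_t\Big)>0.$$

On the same problem, Corollary 2 bounds the error of linear decay by $\sqrt{2/T}$.

The next result explains why Theorem 1 lets the comparator move.

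**Proposition 9.** *Let $f$ be continuously differentiable. If (1) holds with $g_t=\nabla f(x_t)$ for every $T$, all positive weights and all deterministic sequences $z_t$, then $f$ is convex.*

## 5 Related Work

Last-iterate bounds for convex SGD commonly compare a suffix of the run with its first point (Shamir and Zhang, 2013). Jain et al. (2019) reached the order $1/\sqrt T$ in this way, and Lemma 10 makes the same comparison with a sublevel set. Zamani and Glineur (2025) proved that linear decay is exactly optimal for deterministic subgradients, using a reference point that averages past iterates. Liu and Zhou (2024) developed this device for stochastic methods. In the convex case, our sequence $y_t$ in Appendix C is such a reference point. We add the passage to a witness and the randomized replacement for averaging. The form of Theorem 1 and the refined weights are due to Defazio et al. (2023).

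Recent exact results assume convexity. They include the classification of optimal subgradient methods (Zoll and Grimmer, 2026), the optimal anytime rate (Kornowski and Shamir, 2026), and the worst cases of smooth and proximal SGD (Grimmer and Shen, 2026; Condat and Richtárik, 2026). The last two papers use a Moreau envelope whose parameter is twice the remaining step-size sum. Appendix E uses this potential with the parameter halved. Moreau envelopes were used earlier to prove stationarity bounds for weakly convex problems (Davis and Drusvyatskiy, 2019).

The closest scheduling result outside Euclidean convexity is that of Graldi et al. (2026). They bound the last iterate for geodesically convex losses on the sphere, and show that the minimizer of their bound tends to linear decay. Takezawa and Gorbunov (2026, Theorem 2) prove the Hölder rate of Corollary 7 for convex functions, through intermediate estimates with constants above $10^4$.

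Classical rates for normalized methods on quasiconvex functions concern the best iterate (Nesterov, 1984; Kiwiel, 2001; Hazan et al., 2015); see Khachatryan and Lara (2026) for recent work on quasiconvex subgradient methods. Item 4 of Proposition 6 is due to Plastria (1985). We borrow the word "aiming" from Liu et al. (2023), who impose it toward the set of minimizers. Under the related quasar-convexity condition, Jin (2020) bounds the mean objective value along the run. We know of no earlier $O(1/\sqrt T)$ last-iterate bound for a fixed schedule on the full Lipschitz quasiconvex class.

## References

- R. Aumann (1969). Measurable utility and the measurable choice theorem. *La Décision*, CNRS.
- Z. Bu, S. Xu, J. Mao (2026). Convex dominance in deep learning I. arXiv:2602.07145.
- L. Condat, P. Richtárik (2026). Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428.
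- D. Davis, D. Drusvyatskiy (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29.
- A. Defazio, A. Cutkosky, H. Mehta, K. Mishchenko (2023). Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831.
- J. Graldi, A. Orvieto, A. Koloskova (2026). From learning rates to rotational schedules: finite-horizon theory on the sphere. arXiv:2611.29579.
- B. Grimmer, Q. Shen (2026). Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048.
- E. Hazan, K. Levy, S. Shalev-Shwartz (2015). Beyond convexity: stochastic quasi-convex optimization. *NeurIPS*.
- A. Hoffman, H. Wielandt (1953). The variation of the spectrum of a normal matrix. *Duke Math. J.* 20.
- P. Jain, D. Nagaraj, P. Netrapalli (2019). Making the last iterate of SGD information theoretically optimal. *COLT*.
- J. Jin (2020). On the convergence of first order methods for quasar-convex optimization. arXiv:2010.04937.
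- R. Khachatryan, F. Lara (2026). Subgradient and stochastic finite-difference methods for constrained strongly quasiconvex optimization. arXiv:2611.15144.
- K. Kiwiel (2001). Convergence and efficiency of subgradient methods for quasiconvex minimization. *Math. Program.* 90.
- G. Kornowski, O. Shamir (2026). Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870.
- C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, Y.-A. Ma (2023). Aiming towards the minimizers. arXiv:2306.02601.
- Z. Liu, Z. Zhou (2024). Revisiting the last-iterate convergence of stochastic gradient methods. *ICLR*.
- Y. Nesterov (1984). Minimization methods for nonsmooth convex and quasiconvex functions. *Matekon* 29.
- F. Plastria (1985). Lower subdifferentiable functions and their minimization by cutting planes. *J. Optim. Theory Appl.* 46.
- F. Schaipp, A. Hägele, A. Taylor, U. Şimşekli, F. Bach (2025). The surprising agreement between convex optimization theory and learning-rate scheduling for large model training. *ICML*.
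- O. Shamir, T. Zhang (2013). Stochastic gradient descent for non-smooth optimization. *ICML*.
- Y. Takezawa, E. Gorbunov (2026). Last-iterate convergence rate of normalized gradient descent under Hölder smoothness. arXiv:2610.06070.
- M. Zamani, F. Glineur (2025). Exact convergence rate of the last iterate in subgradient methods. *SIAM J. Optim.* 35.
- A. Zoll, B. Grimmer (2026). A complete characterization of optimal subgradient methods for Lipschitz convex minimization. arXiv:2607.19240.

## A Limitations

We do not claim that neural network losses satisfy the aiming condition. For non-convex $f$, Theorem 1 needs a learner with small regret against approaching comparators. We verify this for online gradient descent, but not for Adam.

Theorem 4 concerns deterministic, non-negative schedules. Returning a uniformly random iterate of constant-step SGD achieves $DG/\sqrt T$ in expectation, as one sees by summing (7) below. Our hard oracle has bounded second moment but makes rare large jumps, and its mean is a lower subgradient rather than a derivative. We have not determined the best constant for noiseless or almost surely bounded oracles.

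## B Tail Bounds for Sublevel Sets

Throughout the proofs, nearest points, minimizers and witnesses are chosen measurably. The measurable selection theorem (Aumann, 1969) permits this: a set in $\mathcal H\otimes\mathcal B(\mathbb R^d)$ with almost surely nonempty sections has an $\mathcal H$-measurable, almost sure selection. Our conditions define such sets because $f$ is continuous.

**Lemma 10.** *Run SGD with any schedule. Suppose the oracle aims, $f$ is $L$-Lipschitz and $\mathbb E\|g_t\|^2\le G_t^2$. Put $q_t=\mathbb E[f(x_t)-f_*]$. Then, for $1\le k<T$,*
$$\sum_{t=k+1}^{T-1}\eta_t(q_t-q_k)+\frac{(q_T-q_k)_+^2}{2L^2}\le\frac12\sum_{t=k}^{T-1}\eta_t^2G_t^2,$$
*and*
$$\sum_{t=1}^{T-1}\eta_tq_t+\frac{q_T^2}{2L^2}\le\frac{D^2}2+\frac12\sum_{t=1}^{T-1}\eta_t^2G_t^2.$$

*Proof.* Let $\ell\ge f_*$ be an $\mathcal F_k$-measurable level. For $t\ge k$, put $r_t=\operatorname{dist}(x_t,\{f\le\ell\})$. Take a point of $\{f\le\ell\}$ nearest to $x_t$, and let $y'$ be its witness. Then $f(y')\le\ell$ and $\|x_t-y'\|\le r_t$. Expanding $r_{t+1}^2\le\|x_t-\eta_tg_t-y'\|^2$ and using (2) gives
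$$\mathbb E[r_{t+1}^2\mid\mathcal F_t]\le r_t^2-2\eta_t\big(f(x_t)-\ell\big)+\eta_t^2\,\mathbb E[\|g_t\|^2\mid\mathcal F_t].\tag{7}$$
Lipschitz continuity gives $r_T\ge(f(x_T)-\ell)_+/L$. By Jensen's inequality,
$$\mathbb E r_T^2\ge\big(\mathbb E[f(x_T)-\ell]\big)_+^2/L^2.$$
Now take expectations in (7) and sum over $k\le t<T$. The choice $\ell=f(x_k)$ has $r_k=0$ and gives the first claim. The choice $k=1$, $\ell=f_*$ has $r_1\le D$ and gives the second. ∎

## C Proof of Theorem 1

Put $c_t=b_t/b_0$ and $\theta_t=b_t/b_{t-1}\in[0,1)$. Let $\mathbb E_t$ denote expectation given $\mathcal F_t,\xi_1,\dots,\xi_{t-1}$. Starting from $y_1=u_0=x_*$, we construct points $y_t$, known under this conditioning, such that
$$x_t-y_t=c_{t-1}(z_t-u_{t-1}).\tag{8}$$
This holds at $t=1$.

Given (8), let $y_t'$ be a witness for $y_t$ with respect to $\bar g_t$ at $x_t$. In case (a), choose it to satisfy (3). We will define $u_t$ and $y_{t+1}$ so that (4) holds and
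$$x_t-y_{t+1}=c_t(z_t-u_t),\tag{9}$$
$$\mathbb E_tf(y_{t+1})\le f(y_t)+\frac{w_t}{b_0}\,\mathbb E_t\langle\bar g_t,z_t-u_t\rangle.\tag{10}$$
For $t<T$, adding $x_{t+1}-x_t=c_t\Delta_t$ to (9) gives (8) at $t+1$.

**Case (a), and step $t=T$ of case (b).** Set
$$y_{t+1}=x_t+\theta_t(y_t'-x_t),\qquad u_t=z_t-\frac{x_t-y_t'}{c_{t-1}}.$$
Then (9) holds because $\theta_tc_{t-1}=c_t$. By (2) and (8), $\|z_t-u_t\|\le\|z_t-u_{t-1}\|$. Next,
$$f(y_{t+1})\le f(y_t')+(1-\theta_t)\big(f(x_t)-f(y_t')\big)\le f(y_t)+(1-\theta_t)c_{t-1}\langle\bar g_t,z_t-u_t\rangle .$$
The first inequality is (3). At $t=T$ it needs no assumption, since $\theta_T=0$. The second inequality is (2). Finally, $(1-\theta_t)c_{t-1}=(b_{t-1}-b_t)/b_0=w_t/b_0$, which proves (10).

**Steps $t<T$ of case (b).** We no longer control $f$ between $y_t'$ and $x_t$, so we choose an endpoint at random:
$$y_{t+1}=\begin{cases}y_t'&\text{if }\xi_t\le\theta_t^2,\\ x_t&\text{otherwise,}\end{cases}\qquad u_t=z_t-\frac{x_t-y_{t+1}}{c_t}.$$
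Identity (9) holds by definition. Condition (4) follows from
$$\mathbb E_t\|z_t-u_t\|^2=\frac{\theta_t^2\|x_t-y_t'\|^2}{c_t^2}\le\frac{\|x_t-y_t\|^2}{c_{t-1}^2}=\|z_t-u_{t-1}\|^2.$$
By (2),
$$\mathbb E_tf(y_{t+1})=f(y_t')+(1-\theta_t^2)\big(f(x_t)-f(y_t')\big)\le f(y_t)+(1-\theta_t^2)\langle\bar g_t,x_t-y_t'\rangle.$$
We have $x_t-y_t'=c_t\theta_t^{-2}\,\mathbb E_t[z_t-u_t]$, and the recursion for $b_t$ gives
$$\frac{(1-\theta_t^2)c_t}{\theta_t^2}=\frac{b_{t-1}^2-b_t^2}{b_tb_0}=\frac{w_t}{b_0}.$$
This proves (10).

**Conclusion.** By (4) and induction, each $u_t$ is square-integrable. By (10) and $f\ge f_*$, each $f(y_t)$ is integrable. Since the $\xi_s$ are independent of the run,
$$\mathbb E\langle\bar g_t,z_t-u_t\rangle=\mathbb E\langle g_t,z_t-u_t\rangle.$$
Summing the expectations of (10), with $y_1=x_*$ and $y_{T+1}=x_T$, proves the bound. For a subgradient of a convex function, $y_t'=y_t$ satisfies (2) and (3). In case (a) this choice gives $u_t=u_{t-1}$ by (8). ∎

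**Proof of (5).** For unit weights and $t<T$, we have $b_{t-1}\le b_t+\frac12$, which gives the upper bound. It also gives
$$b_{t-1}-b_t=\frac{b_t}{b_{t-1}+b_t}\ge\frac12-\frac1{2(4b_t+1)}\ge\frac25,$$
because $b_t\ge1$. Hence $4b_{T-j}+1\ge5+\frac85(j-1)\ge j+1$. Using this in the middle expression and summing,
$$b_{T-n}\ge1+\frac{n-1}2-\sum_{j=1}^{n-1}\frac1{2(j+1)}\ge\frac{n-\ln n}2.\qquad∎$$

## D Proof of Theorem 3

Part (a) is Theorem 1(a) with $\Delta_t=-w_tg_t$, combined with (6).

For part (b), write $W_t=w_{t:T}$ and $W=W_1$, and define
$$e_0=\frac{D^2}W,\qquad e_t=\frac{w_t^2G_t^2}W\quad(1\le t\le T),\qquad R_k=\sum_{t=k}^Te_t,\qquad q_0=0.$$
Then $\eta_s^2G_s^2=e_sW_{s+1}^2/W$ and $D^2=e_0W_1^2/W$. Both claims of Lemma 10 therefore take the form
$$\sum_{t=k+1}^{T-1}\eta_t(q_t-q_k)+\frac{(q_T-q_k)_+^2}{2L^2}\le\sum_{s=k}^{T-1}\frac{e_sW_{s+1}^2}{2W}\qquad(0\le k<T).\tag{11}$$

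We show by backward induction that $q_T-q_k\le R_k$. This is clear for $k=T$. Suppose it holds at every index larger than $k$, but $q_T-q_k>R_k$. Then, for $t>k$,
$$q_t-q_k>R_k-R_t=\sum_{s=k}^{t-1}e_s.$$
The left side of (11) is thus strictly larger than
$$\sum_{s=k}^{T-1}e_s\sum_{t=s+1}^{T-1}\eta_t+\frac{R_k^2}{2L^2}.\tag{12}$$
Expanding $W_{s+1}^2$ and using $G_r\ge L$ gives
$$\sum_{t=s+1}^{T-1}\eta_t=\frac1{2W}\Big(W_{s+1}^2-\sum_{r=s+1}^Tw_r^2\Big)\ge\frac{W_{s+1}^2}{2W}-\frac{R_{s+1}}{2L^2}.$$
Since $\sum_{s=k}^{T-1}e_sR_{s+1}\le R_k^2$, expression (12) is at least the right side of (11). This contradiction completes the induction.

At $k=0$ we obtain $q_T\le R_0$, which is part (b). The value at the refined weights follows by substitution. Taking $w_t=D/(G\sqrt T)$ gives Corollary 2. ∎

## E Matching Bounds for Arbitrary Schedules

**Lemma 11.** *Run SGD with an aiming oracle on an $L$-Lipschitz $f$. Given $\lambda_1,\dots,\lambda_T>0$, let*
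$$\Phi_t=\min_y\Big\{f(y)+\frac{\|x_t-y\|^2}{2\lambda_t}\Big\}.$$
*Then $\Phi_1\le f_*+D^2/(2\lambda_1)$ and $f(x_T)\le\Phi_T+\lambda_TL^2/2$. For each $t<T$, there is a bounded $\mathcal F_t$-measurable vector $p_t$ with*
$$\Phi_{t+1}-\Phi_t\le\frac{\lambda_t-\lambda_{t+1}-\eta_t}{2\lambda_t\lambda_{t+1}}\|p_t\|^2-\frac{\eta_t}{\lambda_{t+1}}\langle g_t-\bar g_t,p_t\rangle+\frac{\eta_t^2\|g_t\|^2}{2\lambda_{t+1}}.\tag{13}$$

*Proof.* The first claim follows by taking $y=x_*$. The second follows from $f(y)\ge f(x_T)-L\|x_T-y\|$.

By (2), a witness $y'$ of a minimizer defining $\Phi_t$ is itself a minimizer. Put $p_t=x_t-y'$. Since $\Phi_t\le f(x_t)$,
$$\langle\bar g_t,p_t\rangle\ge f(x_t)-f(y')\ge\frac{\|p_t\|^2}{2\lambda_t}.$$
The second of these inequalities also gives $\|p_t\|\le2\lambda_tL$. Using $y'$ in the definition of $\Phi_{t+1}$ yields
$$\Phi_{t+1}-\Phi_t\le\frac{\|p_t-\eta_tg_t\|^2}{2\lambda_{t+1}}-\frac{\|p_t\|^2}{2\lambda_t}.$$
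Expanding the square and inserting the bound on $\langle\bar g_t,p_t\rangle$ gives (13). ∎

**Theorem 12.** *For any schedule and any $\tau>0$, define*
$$A_t=\tau+\sum_{s=t}^{T-1}\eta_s,\qquad B=\frac{D^2}{2A_1}+\sum_{t=1}^{T-1}\frac{\eta_t^2G_t^2}{2A_{t+1}},\qquad H=2\tau L^2,\qquad\rho=\frac D{\sqrt{2HA_1}}.$$
*Then $\mathcal E(\eta)\le B+H/4$. If $\rho\le1$, there is a quasiconvex instance on $\mathbb R$ showing that*
$$\mathcal E(\eta)\ge H\max\Big\{\rho^2,\ 1-\exp\big(-(1-\rho)^4B/H\big)\Big\}.\tag{14}$$

After rearrangement, the upper bound is the convex bound of Defazio et al. (2023, Theorem 10), with $\eta_T=\tau$ and with $L$ in place of the last gradient norm.

*Proof.* For the upper bound, take $\lambda_t=A_t$ in Lemma 11. The first term of (13) vanishes and the second has mean zero. Summing over $t$ gives the claim.

**The objective.** For the lower bound, let $x_1=D$ and
$$f(x)=\begin{cases}\min\{Lx,\ \rho^2H\}&x\ge0,\\ \min\{L|x|,\ H\}&x<0.\end{cases}$$
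This function is quasiconvex and $L$-Lipschitz, with $x_*=0$ and $f_*=0$.

At $x\ne0$, every $v$ with $vx\ge f(x)$ is a lower subgradient. To see this, suppose $f(y)<f(x)$, so that $y=\theta x$ with $\theta<1$. Then $f(y)\ge\theta f(x)$: for $\theta\ge0$ this is concavity on a half-line, and for $\theta<0$ it follows from $f\ge0$. Hence
$$v(x-y)\ge(1-\theta)f(x)\ge f(x)-f(y).$$

**The oracle.** Put $m_t=\sqrt{2HA_t}$ and $v_t=2H/(m_t+m_{t+1})$. Then
$$\rho m_1=D,\qquad m_t\ge m_T=H/L,\qquad\eta_tv_t=m_t-m_{t+1},\qquad H/m_t\le v_t\le L.$$
In particular, $f(-m_t)=H$, and $f(\rho m_t)=\rho^2H$ because $\rho\le1$. Let $J_t$ be independent Bernoulli variables with means
$$\pi_t=\min\Big\{1,\ \frac{(1-\rho)^4\eta_t^2G_t^2}{m_{t+1}^2}\Big\}.$$
At time $t<T$, the oracle returns
$$g_t=\begin{cases}-v_t&\text{at }x=-m_t,\\ \rho v_t+J_t(1+\rho)m_{t+1}/\eta_t&\text{at }x=\rho m_t.\end{cases}$$
The term containing $J_t$ is omitted if $\eta_t=0$. At all other points, and at time $T$, the oracle returns $L\operatorname{sign}x$.

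In every case the mean satisfies $\bar g_tx\ge f(x)$, since $v_tm_t\ge H$. So the oracle aims. At $\rho m_t$, Minkowski's inequality bounds the conditional root mean square of $g_t$ by
$$\rho L+(1-\rho)^2(1+\rho)G_t\le\rho G_t+(1-\rho)G_t=G_t.$$
Everywhere else, $|g_t|\le L\le G_t$.

**The error.** From $\rho m_t$, SGD moves to $\rho m_{t+1}$ if $J_t=0$ and to $-m_{t+1}$ if $J_t=1$. From $-m_t$, it moves to $-m_{t+1}$. Therefore
$$\mathbb Ef(x_T)=H\Big(1-(1-\rho^2)\prod_{t=1}^{T-1}(1-\pi_t)\Big)\ge\rho^2H.$$
The other bound in (14) follows from $1-\min\{1,a\}\le e^{-a}$ for $a\ge0$, together with
$$\frac BH=\rho^2+\sum_{t=1}^{T-1}\frac{\eta_t^2G_t^2}{m_{t+1}^2}.\tag{15}$$
∎

### E.1 Proof of Theorem 4

**(i)** We may assume $n^{1/4}\ge8$. Take $\tau=D/(2L)$ in Theorem 12. Then $H=DL$, $m_T=D$ and $\rho=m_T/m_1\le1$. The claim becomes $\mathcal E(\eta)\ge(1-8n^{-1/4})\,2H/\sqrt n$.

If $\rho^2\ge2/\sqrt n$, this is immediate from (14). So suppose $\rho<\sqrt2\,n^{-1/4}$. We have
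$$\frac{\eta_t}{m_{t+1}}=\frac{m_t^2-m_{t+1}^2}{2Hm_{t+1}}\ge\frac{m_t-m_{t+1}}H.$$
Applying the Cauchy–Schwarz inequality in (15) gives
$$\frac BH\ge\rho^2+\frac{(m_1-m_T)^2}{H^2\sum_tG_t^{-2}}=\rho^2+\frac{(1-\rho)^2}{\rho^2n}\ge\frac{2(1-\rho)}{\sqrt n}.$$
Since $(1-\rho)^5\ge1-5\rho$, it follows that
$$(1-\rho)^4\frac BH\ge a:=\frac2{\sqrt n}\big(1-5\sqrt2\,n^{-1/4}\big)\ge0.$$
By (14) and $1-e^{-a}\ge a-a^2/2$,
$$\mathcal E(\eta)\ge\frac{2H}{\sqrt n}\big(1-5\sqrt2\,n^{-1/4}-n^{-1/2}\big)\ge\frac{2H}{\sqrt n}\big(1-8n^{-1/4}\big).$$

**(ii)** By scaling, let $D=G=1$. Fix $\kappa>0$ and take $\tau=\kappa/\sqrt T$. Writing $\alpha_t=\frac1T\big(\kappa+\sum_{j=t}^{T-1}\phi(j/T)\big)$, we have
$$\sqrt T\,B=\frac1{2\alpha_1}+\frac1{2T}\sum_{t=1}^{T-1}\frac{\phi(t/T)^2}{\alpha_{t+1}},\qquad\sqrt T\,H=2\kappa,\qquad\rho^2=\frac1{4\kappa\alpha_1}.$$
For $s\in(\frac{t-1}T,\frac tT]$, monotonicity gives $\phi(t/T)\le\phi(s)$ and
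$$\Psi(s)\le\alpha_{t+1}+\frac{2\phi(0)}T\le\Big(1+\frac{2\phi(0)}\kappa\Big)\alpha_{t+1}.$$
View the summands as a step function of $s$. This function is dominated by a constant multiple of $\phi^2/\Psi$, and it converges to $\phi^2/\Psi$ on $(0,1)$. Hence $\sqrt T\,B\to C(\phi)$.

For every $\kappa$, the upper bound in Theorem 12 gives $\limsup\sqrt T\,\mathcal E(\eta)\le C(\phi)+\kappa/2$. For large $\kappa$, the lower bound gives
$$\liminf\sqrt T\,\mathcal E(\eta)\ge2\kappa\Big(1-e^{-(1-\rho_\kappa)^4C(\phi)/(2\kappa)}\Big),\qquad\rho_\kappa=(4\kappa\Psi(0))^{-1/2}.$$
Letting $\kappa\to0$ in the first bound and $\kappa\to\infty$ in the second proves the limit.

Finally, the Cauchy–Schwarz inequality gives
$$\int_0^1\frac{\phi^2}\Psi=4\int_0^1\big((\sqrt\Psi)'\big)^2\ge4\Psi(0).$$
So $C(\phi)\ge\frac1{2\Psi(0)}+2\Psi(0)\ge2$. Equality holds exactly when $\sqrt\Psi$ is affine and $\Psi(0)=\frac12$, that is, when $\phi(s)=1-s$. ∎

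### E.2 Proof of Theorem 5

Put $a=\gamma/T$, and apply Lemma 11 with $L=G$ and $\lambda_t=a(T-t+1)^2/6$. For $j=T-t\ge1$, we have $\eta_t=aj$ and
$$\lambda_t-\lambda_{t+1}=\frac{a(2j+1)}6\le\frac{\eta_t}2,\qquad\frac{\eta_t\lambda_t}{\lambda_{t+1}}=\frac{a(j+1)^2}j\le2\gamma,\qquad\frac{\eta_t^2}{2\lambda_{t+1}}=3a.$$
Let $s=1/(4\gamma G^2)$. Since $|\langle g_t,p_t\rangle|\le G\|p_t\|$, Hoeffding's lemma and (13) give
$$\frac1s\ln\mathbb E\big[e^{s(\Phi_{t+1}-\Phi_t)}\mid\mathcal F_t\big]\le-\frac{\eta_t\|p_t\|^2}{4\lambda_t\lambda_{t+1}}+\frac{s\eta_t^2G^2\|p_t\|^2}{2\lambda_{t+1}^2}+3aG^2\le3aG^2.$$
Iterate this bound and apply Markov's inequality. With probability at least $1-\delta$,
$$\Phi_T\le\Phi_1+3aG^2(T-1)+4\gamma G^2\ln(1/\delta).$$
Lemma 11 also gives $\Phi_1\le f_*+3D^2/(\gamma T)$ and $f(x_T)\le\Phi_T+aG^2/12$. Combining the three inequalities proves the theorem. ∎

## F Proofs for Sections 3 and 4

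### F.1 Proof of Proposition 6

Let $f(y)<f(x)$.

1. Here $r'=\operatorname{dist}(y,K)<r$. Take $y'=m+(r'/r)(x-m)$. On the segment $[m,x]$, the distance to $K$ equals the distance to $m$. Thus $f(y')=f(y)$, and $f$ is convex on $[y',x]$. Also $\|x-y'\|=r-r'\le\|x-y\|$, and $\langle v,x-y'\rangle=s(r-r')\ge h(r)-h(r')$.

2. For a matrix $Y$, take $Y'=U\operatorname{diag}(\operatorname{eig}Y)U^\top$, so that $f(Y')=f(Y)$. The inequality of Hoffman and Wielandt (1953) states that $\|\operatorname{eig}X-\operatorname{eig}Y\|\le\|X-Y\|$, and its left side equals $\|X-Y'\|$. Convex combinations of ordered vectors are ordered, so $\operatorname{eig}$ is affine on $[X,Y']$. This gives (3). Finally, $\langle v,X-Y'\rangle=\langle s,\operatorname{eig}X-\operatorname{eig}Y\rangle\ge f(X)-f(Y')$.

3. Let $y'$ be the specified nearest point in the orbit of $y$. Then $f(y')=f(y)$ and $\|x-y'\|\le\|x-y\|$. Convexity on $[x,y']$ gives (3) and the last inequality of (2).

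For a lower subgradient, $y'=y$ is a witness. It remains to check that items 4 and 5 give lower subgradients.

4. For $0\le r<(f(x)-f(y))/L$, we have $f(y+rv)<f(x)$, and so $\langle v,x-y\rangle\ge r$. Now take the supremum over $r$.

5. Here $h(y)<h(x)$, so $\psi'(h(x))\langle s,x-y\rangle\ge\mu(h(x)-h(y))\ge\mu(f(x)-f(y))$. ∎

### F.2 Proof of Corollary 7

The function $(\psi\circ f)/L$ is $1$-Lipschitz and has the same normals as $f$. By item 4 of Proposition 6, $v_t$ aims for this function. At a minimizer, every vector aims. Corollary 2 with $G=1$ gives the first claim.

For the second claim, Hölder smoothness gives
$$f_*\le f(x)-r\|\nabla f(x)\|+\frac M{1+\nu}r^{1+\nu}\qquad\text{for all }r\ge0.$$
Minimizing over $r$ yields
$$\|\nabla f(x)\|^{1+\nu}\le\Big(\frac{1+\nu}\nu\Big)^\nu M\big(f(x)-f_*\big)^\nu.$$
By the chain rule, $(f-f_*+\varepsilon)^{1/(1+\nu)}$ is $L$-Lipschitz for every $\varepsilon>0$, where $L^{1+\nu}=M/((1+\nu)\nu^\nu)$. The same holds in the limit $\varepsilon=0$. The first claim now gives
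$$f(x_T)-f_*\le\frac{2^{1+\nu}}{(1+\nu)\nu^\nu}\,M\big(D^2/T\big)^{(1+\nu)/2}.$$
The coefficient is below $3$, because $2^\nu\le1+\nu$ and $\nu^{-\nu}\le e^{1/e}<3/2$. ∎

### F.3 Proof of Proposition 8

Put $\eta=c/\sqrt T$, $r_t=\|x_t\|$ and $s_t=\operatorname{sign}(r_t-1)$. Let
$$g_t=\frac{s_tx_t+\zeta_tx_t^\perp}{r_t},$$
where $x^\perp$ is $x$ rotated by a right angle and the $\zeta_t$ are independent uniform signs. At the origin, return any fixed unit vector. This oracle aims convexly by item 1 of Proposition 6.

The radii are deterministic, with $r_{t+1}^2=(r_t-\eta s_t)^2+\eta^2$. For small $\eta$, induction gives $3/4\le r_t\le2$ and $|r_{t+1}-(r_t-\eta s_t)|\le\eta^2$, and therefore
$$|r_{t+1}-1|\le\max\big\{|r_t-1|-\eta/2,\ 2\eta\big\}.$$
Thus $|r_t-1|\le2\eta$ after the first $O(\sqrt T)$ steps.

The polar angle has independent symmetric increments $\pm\alpha_t$, where $\alpha_t=\arctan(\eta/(r_t-\eta s_t))$. After those first steps, $\alpha_t=\eta(1+O(\eta))$. For $i\le t$,
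$$\mathbb E\langle x_i,x_t\rangle=r_ir_t\prod_{j=i}^{t-1}\cos\alpha_j.$$
The average $\bar x$ of the iterates therefore satisfies
$$\mathbb E\|\bar x\|^2\longrightarrow\int_0^1\!\!\int_0^1e^{-c^2|a-b|/2}\,da\,db<1.$$
Since $\mathbb Ef(\bar x)\ge1-\sqrt{\mathbb E\|\bar x\|^2}$, the claim follows. ∎

### F.4 Proof of Proposition 9

Fix any points $x_1,\dots,x_T$. Put $x_0=x_*$ and $w_t=\varepsilon^t$. These points are generated by the sequence
$$z_t=x_*+\sum_{s=1}^t\frac{w_{1:T}}{w_{s:T}}(x_s-x_{s-1}).$$
As $\varepsilon\to0$, the ratio $w_t/w_{s:T}$ tends to $1$ for $s=t$ and to $0$ for $s<t$. So (1) implies
$$f(x_T)-f_*\le\sum_{t=1}^T\langle\nabla f(x_t),x_t-x_{t-1}\rangle.$$
Given $x$ and $y$, let $x_0,\dots,x_{T-1}$ divide the segment $[x_*,y]$ evenly, and let $x_T=x$. The first $T-1$ terms form a Riemann sum that converges to $f(y)-f_*$ as $T\to\infty$. Hence
$$f(x)-f(y)\le\langle\nabla f(x),x-y\rangle$$
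for all $x$ and $y$, and $f$ is convex. ∎
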